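# Exact Linear Hypothesis Testing for Tobit Models and Its Cost in Power

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the normal linear model, a linear hypothesis has an exact test, one whose null rejection probability equals α whatever the nuisance parameters. We ask how much power exactness costs when the response is left-censored. For any fixed design, of any dimension, we show that an exact Tobit test remains exact in an explicit hurdle model. If the hypothesis leaves the intercept and the coefficient of one continuous predictor free, then almost surely every exact test must condition on the censoring pattern. For a fixed number of bounded, independently sampled predictors, we show that the hurdle model is the only obstruction. We derive sharp local asymptotic bounds on average and one-sided power, and construct randomized exact tests that attain them. The cost can be zero or large. With 50% censoring and zero true slopes, adjusting for one irrelevant continuous predictor lowers the efficiency of the best exact one-sided test of a slope from 1 to $(\pi-2)/(\pi+2)\approx0.22$.

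*Key words and phrases:* censoring, completeness, hurdle model, power envelope, similar test.

## 1. Introduction

Measurements that fall below a detection limit are commonly analyzed with the Tobit model (Tobin, 1958). In the HIV viral load data studied by Jacobson and Zou (2025), for example, 35.6% of the responses are censored, and the scientific questions are linear hypotheses $C\beta=t$ about the regression coefficients. Without censoring, the $F$-test would be exact and asymptotically as powerful as the likelihood tests. With censoring, the guarantees for likelihood tests are asymptotic. Building on Shi et al. (2019), Jacobson and Zou (2025) proved that partial penalized Wald, score, and likelihood ratio tests reach their nominal size in the limit, and found their local power. Ham, Yu and Jacobson (2026) gave related results for streaming data. We ask whether an exact test can have this power and, if not, how much power it can have.

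One route to exactness is to condition on which observations are censored, as Sun and Taylor (2014) do for two-step estimators. This discards the information in the censoring indicators. The Tobit sufficient statistic is much larger than the parameter, so one might expect it to be incomplete and to admit better exact tests. Indeed, Bhattacharyya, Johnson and Mehrotra (1977) found that censoring destroys completeness in most common life-testing models, and Wijsman (1958) and Linnik (1968) showed how incompleteness produces similar tests.

Other work points the opposite way. Messig and Strawderman (1993) found complete curved families among quantal response models. Mattner (1996) showed that order statistics are generically complete in smooth parametric models, so that optimal unbiased estimators can be inefficient. McCormack (2025) showed that the existence of a nontrivial unbiased test of a multinomial log-linear hypothesis depends on the rationality of its coefficients. To our knowledge, neither the structure of exact Tobit tests nor their attainable power has been determined.

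We show that both expectations can be right, depending on the hypothesis and the design. Our first result holds for every sample size and dimension. An exact test cannot detect certain changes in the probabilities of being uncensored, and these changes are described by the additive relations among outer products of the nuisance predictors. Our second result is a converse for a fixed number of bounded, independently sampled predictors: all information that survives these changes can be used by an exact test. Together the results give the best local power of exact tests for every linear hypothesis in that setting. For instance, exactness is free for testing the latent mean at a point interior to the convex hull of the predictors. With continuous predictors, it has a strictly positive cost at every point outside the hull.

Section 2 states the problem. Sections 3 and 4 give the finite sample and asymptotic results, Section 5 constructs the optimal tests, and Section 6 works out examples. Proofs and supporting lemmas appear in Sections S.1 and S.2.

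## 2. Testing Setup

We observe $y_i=\max\{x_i'\beta+\sigma\varepsilon_i,0\}$ for $i=1,\dots,n$, where $x_i\in\mathbb R^k$ and the $\varepsilon_i$ are independent $N(0,1)$ variables. Let $d_i=1\{y_i>0\}$ and $D=\{i:d_i=1\}$. The hypothesis is
$$
\mathrm H_0: C\beta=t,
$$
where $C\in\mathbb R^{r\times k}$ has full row rank. In the parameterization of Olsen (1978), $\theta=(\delta',\gamma)'=(\beta'/\sigma,1/\sigma)'$. As Jacobson and Zou (2025) note, the null set is then $\Theta_0=\{\theta:C^*\theta=0,\ \gamma>0\}$, where $C^*=[C,\,-t]$.

Let $q=k-r$. Under $\mathrm H_0$ we write $\beta=\bar\beta+Nb$, where $C\bar\beta=t$, the columns of $N$ are a basis of $\ker C$, and $b\in\mathbb R^q$. Define the *nuisance predictors* $z_i=N'x_i$, the offsets $o_i=x_i'\bar\beta$, and $e_i=y_i-o_i$. For an index set $A$, the matrix $Z_A$ has rows $z_i'$, $i\in A$, and $e_A=(e_i)_{i\in A}$. Before censoring, $e_A$ has the $N(Z_Ab,\sigma^2I)$ distribution.

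A test is a measurable function $\varphi$ of the data with values in $[0,1]$. Fix $\alpha\in(0,1)$. We call $\varphi$ *exact*, or similar, if $E_\theta\varphi=\alpha$ for all $\theta\in\Theta_0$ with the design held fixed. Power functions are continuous, so every unbiased level-α test is exact.

Our upper bounds also apply to sparse high-dimensional problems. A test that is exact in a large model is exact in the submodel formed by the tested and active predictors, even if it uses the other predictors.

## 3. Exact Tests in Finite Samples

### 3.1 Tobit and hurdle likelihoods

Let $p_i=\Phi(x_i'\delta)$ and $f_i(y)=\gamma\phi(\gamma y-x_i'\delta)$. For $\omega\in\mathbb R^n$ with $e^{\omega_i}p_i\le1$, let $P_{\theta,\omega}$ make the $y_i$ independent, with
$$
\text{density } e^{\omega_i}f_i(y)\text{ on }(0,\infty)\qquad\text{and}\qquad\text{mass } 1-e^{\omega_i}p_i\text{ at }0 .
$$
The Tobit model is the case $\omega=0$. Changing ω alters the probability of being uncensored and preserves the law of $y_i$ given $y_i>0$. This is a hurdle model in the sense of Cragg (1971) and Deaton and Irish (1984).

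### 3.2 Hurdle parameters that exact tests cannot detect

Let $\mathcal K_n=\{c\in\mathbb R^q:z_i'c\ge0\text{ for all }i\le n\}$, and let $\Pi_n$ be the orthogonal projection onto its span. Write $\omega(A)=\sum_{i\in A}\omega_i$ and define
$$
M_n(A)=Z_A'Z_A\Pi_n,\qquad 
\Omega_n=\{\omega\in\mathbb R^n:\ \omega(A)=\omega(B)\text{ whenever }M_n(A)=M_n(B)\}.
$$

**Theorem 1.** *Fix any design. Let $u$ be a bounded statistic with $E_\theta u=0$ on a nonempty open subset of $\Theta_0$. Then $E_{\theta,\omega}u=0$ for all $\theta\in\Theta_0$ and $\omega\in\Omega_n$ for which $P_{\theta,\omega}$ is defined. In particular, an exact test has rejection probability α under every such $P_{\theta,\omega}$.*

An open subset suffices, so bounding the parameters or imposing a minimum signal strength does not avoid the conclusion.

If some $c$ has $z_i'c>0$ for all $i$, as when $\mathrm H_0$ leaves an intercept free, then $\Pi_n=I_q$. Taking $\omega_i=-\lambda(z_i'c)^2$ and $\lambda\to\infty$ shows that an exact test must have $\varphi(0,\dots,0)=\alpha$. Some randomization is therefore unavoidable.

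### 3.3 Separated designs

We call a design *separated* if the $2^n$ matrices $M_n(A)$ are distinct, so that $\Omega_n=\mathbb R^n$. It is enough that $\mathrm H_0$ leaves free an intercept and the coefficient of a predictor whose values have distinct subset sums. A predictor sampled independently from a continuous distribution has this property almost surely.

**Corollary 1.** *Suppose that the design is separated, and let $\mathcal G=(D,\,Z_D'e_D,\,\|e_D\|^2)$.*

*(i) $\mathcal G$ is sufficient and boundedly complete under $\mathrm H_0$. A test is exact if and only if $E(\varphi\mid\mathcal G)=\alpha$ under $\mathrm H_0$.*

*(ii) If $r=1$, the test that rejects for large values of $\sum_i(Cx_i)y_i$, with size α given $\mathcal G$, is uniformly most powerful among exact tests against $C\beta>t$.*

*(iii) Let $F_i^+(\theta)$ be the law of $y_i$ given $y_i>0$. For every exact test, every $\theta_0\in\Theta_0$, and every $\theta_1$,*
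$$
\mathrm{KL}\{\mathrm{Ber}(E_{\theta_1}\varphi)\,\|\,\mathrm{Ber}(\alpha)\}\le\sum_{i=1}^n p_i(\theta_1)\,\mathrm{KL}\{F_i^+(\theta_1)\,\|\,F_i^+(\theta_0)\}.
$$

The bound in (iii) holds in any dimension and contains no contribution from the censoring indicators.

## 4. Asymptotic Power of Exact Tests

### 4.1 Assumptions and notation

From here on we assume the following.

**(A1)** $k$, $C$, and $t$ are fixed. The $x_i$ are independent draws, independent of the errors, from a law $F$ with bounded support and nonsingular $E(xx')$.

Exactness is still required given the design, while power is averaged over the design.

Fix $\theta^*\in\Theta_0$. Expectations without a subscript are taken at $\theta^*$. Let $\dot\ell$ be the score of one observation, $\Sigma=E(\dot\ell\dot\ell')$, and $\Psi=C^*\Sigma^{-1}C^{*\prime}$. Define the standardized efficient score and the local alternatives
$$
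s=\Psi^{-1/2}C^*\Sigma^{-1}\dot\ell,\qquad \theta_n(h)=\theta^*+n^{-1/2}\Sigma^{-1}C^{*\prime}\Psi^{-1/2}h,\quad h\in\mathbb R^r .
$$
Let $V_n=n^{-1/2}\sum_i s(x_i,y_i)$. The classical Wald, score, and likelihood ratio statistics equal $\|V_n\|^2+o_p(1)$. Their limiting power is $P\{\chi^2(r,\|h\|^2)>\chi^2_\alpha(r)\}$, which is also the power that Jacobson and Zou (2025) obtain for the partial penalized tests.

Let Ω be the set of $\omega\in L^2(F)$ such that, almost surely, $(\omega(x_1),\dots,\omega(x_n))\in\Omega_n$ for all $n$. The score of a hurdle parameter is $\zeta=(d-p)/(1-p)$, where $p=\Phi(x'\delta^*)$. Define
$$
\mathcal T=\{\dot\ell'v+\omega(x)\zeta:\ C^*v=0,\ \omega\in\Omega\}.
$$
This is a closed subspace of $L^2$, because Ω is closed and $p$ is bounded away from 0 and 1. Let $s^\circ$ be the residual of $s$ after coordinatewise projection on $\mathcal T$. We call
$$
R=E(s^\circ s^{\circ\prime})
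$$
the *efficiency matrix*.

Clearly $R\preceq I_r$. Both Σ and $R$ are positive definite. Indeed, on $\{y>0\}$ we have $\dot\ell'v=(\gamma y-x'\delta)(x'v_\delta-v_\gamma y)+v_\gamma/\gamma$, which is almost surely free of $y$ only if $v=0$.

Put $S_n=n^{-1/2}\sum_i s^\circ(x_i,y_i)$ and $U_n=V_n-S_n$. By Le Cam's third lemma, $(S_n,U_n)$ converges under $\theta_n(h)$ to a pair of independent vectors
$$
S\sim N(Rh,R),\qquad U\sim N\{(I_r-R)h,\ I_r-R\}.
$$
We denote their law by $P_h$.

### 4.2 Power bounds and their attainment

Let $\Gamma(v)=\|v\|^2$, or let $\Gamma(v)=v$ for a one-sided test with $r=1$. Let $\mathrm{cv}_\Gamma(R,u)$ be the upper-α quantile of Γ applied to a $N(u,R)$ vector, and set
$$
\mathcal P_\Gamma(h)=P_h\{\Gamma(S+U)>\mathrm{cv}_\Gamma(R,U)\}.
$$
This is the power of the usual statistic with a conditional critical value, a device used by Moreira (2003) for weak instruments.

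**Theorem 2.** *Suppose that (A1) holds and that the tests $\varphi_n$ are exact.*

*(i) For every $h$,*
$$
\limsup_n E_{\theta_n(h)}\varphi_n\le\Phi\{\Phi^{-1}(\alpha)+(h'Rh)^{1/2}\}.
$$

*(ii) Let $\Gamma(v)=\|v\|^2$, and let $\mu_\nu$ be the uniform law on $\{h:\|h\|^2=\nu\}$, where $\nu>0$. Then*
$$
\limsup_n\int E_{\theta_n(h)}\varphi_n\,d\mu_\nu(h)\ \le\ \int\mathcal P_\Gamma\,d\mu_\nu\ \le\ P\{\chi^2(r,\nu)>\chi_\alpha^2(r)\}.
$$
*The second inequality is strict unless $R=I_r$.*

**Theorem 3.** *For either choice of Γ, there are tests $\varphi_n$, depending only on $C$, $t$, α, and Γ, that are exact for every $n$ and every design and have the following property. For every $F$ satisfying (A1), every $\theta^*\in\Theta_0$, and every $v\in\mathbb R^{k+1}$,*
$$
\varphi_n-1\{\Gamma(V_n)>\mathrm{cv}_\Gamma(R,U_n)\}\to0
$$
*in probability under $\theta^*+v/\sqrt n$. Their power converges to $\mathcal P_\Gamma(\Psi^{-1/2}C^*v)$.*

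Thus a single sequence of tests attains the first bound in Theorem 2(ii) for all ν, $F$, and $\theta^*$. When $r=1$, the one-sided tests attain the bound in Theorem 2(i) for all $h>0$. In that case $R$ is the Pitman efficiency of the best exact one-sided test.

### 4.3 When exactness is costly

**Corollary 2.** *Under (A1), exact tests can match the local power of the likelihood tests at $\theta^*$ if and only if $R=I_r$. Moreover, the following hold.*

*(i) If no $c\ne0$ has $z'c\ge0$ almost surely, then $\Omega=\{0\}$ and $R=I_r$.*

*(ii) If some $c$ has $z'c>0$ almost surely and the law of $z$ has no atoms, then $\Omega=L^2(F)$ and every eigenvalue of $R$ is less than 1.*

*(iii) If some $c$ has $z'c>0$ almost surely and $z$ takes values in $\mathbb Q^q$, then Ω is the space of quadratic forms in $z$.*

Case (iii) covers significance tests for slopes with binary predictors, such as mutation indicators. There, exactness costs as much as fitting a hurdle with all main effects and pairwise interactions of the nuisance predictors.

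## 5. Construction of the Optimal Tests

A *kernel* of order $m$ is a bounded Borel function $K$ of $m$ observations such that $E_\theta(K\mid x_1,\dots,x_m)=0$ for every design and every $\theta\in\Theta_0$. The main step toward Theorem 3 is that kernels can reproduce $s^\circ$.

**Proposition 1.** *There are $\mathbb R^r$-valued kernels $K_1,K_2,\dots$ of orders $m_1,m_2,\dots$, depending only on $(C,t)$, such that for every $F$ satisfying (A1) and every $\theta^*\in\Theta_0$,*
$$
\inf_j\mathcal E_j=0,\qquad\text{where }\ \mathcal E_j=E\Big\|K_j-m_j^{-1/2}\sum_{i\le m_j}s^\circ(x_i,y_i)\Big\|^2 .
$$

Algorithm 1 selects a kernel and converts it into an exact test through Stein's equation (Stein, 1972), solved by the semigroup formula of Barbour (1990). Generating similar tests with a differential operator goes back to Wijsman (1958).

**Algorithm 1.** Put $\epsilon=1/\log n$.

1. From the first $n_0=\lceil n^{3/4}\rceil$ observations, compute the maximum likelihood estimator $\hat\theta$ over $\Theta_0$ and the average Fisher information $\hat\Sigma$ at $\hat\theta$. Substitute them into $s$ to obtain $\hat s$.

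2. For each $j$ with $\max(j,m_j,\sup\|K_j\|)\le\log n$, cut this pilot sample into blocks of size $m_j$. Let $\hat G_j$ and $\hat H_j$ be the averages over blocks of $K_jK_j'$ and $(m_j^{-1/2}\sum\hat s)K_j'$. Choose the first $j$ minimizing $\mathrm{tr}(\hat G_j-2\hat H_j)$, drop the subscript, and set $\hat Q=\hat H\hat G^{-1/2}$. Return $\varphi_n=\alpha$ if a quantity is undefined or if $\hat G$ or $\hat H$ has a singular value outside $[\epsilon,1/\epsilon]$.

3. Cut the remaining observations into $n_1=\lfloor(n-n_0)/m\rfloor$ blocks. On block $l$, compute
$$
\xi_l=\hat G^{-1/2}K,\qquad \eta_l=m^{-1/2}\sum\hat s\,1\{\|\hat s\|\le\log^2n\}-\hat Q\xi_l .
$$
Set $W=n_1^{-1/2}\sum_l\xi_l$, $\hat U=n_1^{-1/2}\sum_l\eta_l$, and $\Delta=n_1^{-1}\sum_l(\xi_l\xi_l'-I_r,\ \eta_l\xi_l')$. A subscript $-l$ means that term $l$ is omitted, with the normalization unchanged.

4. Let $\psi_0(w,u)=1\{\Gamma(\hat Qw+u)>\mathrm{cv}_\Gamma(\hat Q\hat Q',u)\}$. Averaging over independent $N(0,I_r)$ vectors $\mathcal Z_1,\mathcal Z_2$, define
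$$
\psi(w,u)=E\psi_0(\sqrt{1-\epsilon^2}\,w+\epsilon\mathcal Z_1,\ u+\epsilon\mathcal Z_2),\qquad
g(w,u)=\int_0^1E(\nabla_w\psi)(aw+\sqrt{1-a^2}\,\mathcal Z_1,\ u)\,da .
$$

5. With $\Xi(a)=\min\{1,(2-a)_+\}$, return
$$
\varphi_n=\alpha+\frac{1-\epsilon}{\sqrt{n_1}}\sum_{l=1}^{n_1}\Xi(n^{1/4}\|\Delta_{-l}\|)\ \xi_l'\,g(W_{-l},\hat U_{-l}).\tag{5.1}
$$

We prove that (5.1) lies in $[0,1]$ for all data once $n$ exceeds a constant depending only on $(r,\alpha)$. For smaller $n$ we set $\varphi_n=\alpha$. The algorithm establishes sharpness and is not intended for routine use.

## 6. Examples

**An irrelevant continuous predictor.** Let $x=(1,x^{(1)},x^{(2)})'$ and $\mathrm H_0:\beta_1=0$. Suppose that both true slopes vanish, and put $a=\beta_0^*/\sigma^*$, $p=\Phi(a)$, and $\lambda=\phi(a)/p$. Let $\tilde x$ be the residual of the linear projection of $x^{(1)}$ on $(1,x^{(2)})$. Then
$$
s\ \propto\ \tilde x\Big\{d(\varepsilon-\lambda)+\frac{\phi(a)}{p}\,\zeta\Big\}.
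$$
If $x^{(2)}$ is continuous, then $\Omega=L^2(F)$. The second term lies in $\mathcal T$ and the first is orthogonal to it, so
$$
R=\frac{p\{1-\lambda(a+\lambda)\}}{p\{1-\lambda(a+\lambda)\}+\phi(a)^2/\{p(1-p)\}}.\tag{6.1}
$$
At $a=0$ this equals $(\pi-2)/(\pi+2)$. If instead $x^{(2)}$ is absent, or is discrete and independent of $x^{(1)}$, then every $\omega\in\Omega$ is a function of $z$. In that case $s\perp\mathcal T$ and $R=1$.

*Table 1. Efficiency (6.1), and limiting power of the best exact one-sided test at $\alpha=0.05$ when the one-sided likelihood test has power 0.90.*

| Fraction censored | 10% | 35.6% | 50% | 75% |
|---|---|---|---|---|
| Efficiency | 0.65 | 0.32 | 0.22 | 0.10 |
| Best exact power | 0.76 | 0.51 | 0.40 | 0.24 |

**Dose levels.** In the same setting, let $x^{(2)}$ take four distinct values $0,1,2,\varrho$. Let $x^{(1)}$ be a nonzero function of $x^{(2)}$ that is orthogonal to all quadratics. Up to scale, the four vectors $(1,j,j^2)$, $j\in\{0,1,2,\varrho\}$, satisfy one linear relation. Its coefficients can be taken rational exactly when ϱ is rational. Hence $R=1$ for rational ϱ. For irrational ϱ, we have $\Omega=L^2(F)$, and $R$ is given by (6.1).

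**Interpolation and extrapolation.** Let $x=(1,\tilde x')'$, and test whether the latent mean at a point $\tilde x_0$ equals $t$. We may take $z=\tilde x-\tilde x_0$. If $\tilde x_0$ is interior to the convex hull of the support of $\tilde x$, Corollary 2(i) gives $R=1$. If $\tilde x_0$ lies outside the hull and $\tilde x$ has no atoms, Corollary 2(ii) gives $R<1$.

## 7. Concluding Remarks

Under (A1), the cost of exactness in Tobit regression is the cost of allowing for the hurdle parameters in Ω. When $R\ne I_r$, no correction of the likelihood tests, by bootstrap or otherwise, can make them exact or unbiased while preserving their local power.

Our bounds do not restrict biased tests whose null rejection probability is merely at most α. We have not shown that the tests of Theorem 3 are unbiased. Theorem 1 and Corollary 1 hold in any dimension, but the sharp asymptotic bounds for growing $k$ remain open.

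## Supplementary Material

### S.1 Proofs of the main results

**Proof of Theorem 1.** The function $\theta\mapsto E_\theta u$ is real analytic, so it vanishes on all of $\Theta_0$. Writing $[y]$ for a point mass, the law of $y_i$ under $P_{\theta,\omega}$ is $[0]+e^{\omega_i}\int_0^\infty([y]-[0])f_i(y)\,dy$. Multiplying out gives
$$
E_{\theta,\omega}u=\sum_Ae^{\omega(A)}\Lambda_A(\theta),\qquad \Lambda_A(\theta)=\int_{(0,\infty)^A}u_A(y_A)\prod_{i\in A}f_i(y_i)\,dy_A,
$$
where $u_A(y_A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}u(y_B,0)$. We know that $\sum_A\Lambda_A=0$ on $\Theta_0$. It suffices to show that, for every matrix $M$,
$$
\sum_{A:\,M_n(A)=M}\Lambda_A(\theta)=0.\tag{S.1}
$$

The cone $\mathcal K_n$ has nonempty interior in its span. We can therefore choose $a\in\mathbb R^q$ and $c\in\mathcal K_n$ such that $\rho_A=a'M_n(A)c$ takes different values for different matrices $M_n(A)$. Put $a_i=z_i'a$, $c_i=z_i'c\ge0$, and $Q_A=c'M_n(A)c$. Then $\rho_A=\sum_Aa_ic_i$ and $Q_A=\sum_Ac_i^2$.

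Fix a null parameter $(b,\sigma)$ and write $\varepsilon_i=(e_i-z_i'b)/\sigma$. Replace $b$ by $b+\sigma(\kappa a-\lambda c)$, where $\kappa\in\mathbb R$ and $\lambda\ge0$. Then $\Lambda_A$ becomes
$$
\exp(-\lambda^2Q_A/2+\lambda\kappa\rho_A)\int e^{-\lambda w}\,\mu_{A,\kappa}(dw).
$$
Here $\mu_{A,\kappa}$ is the image of the finite signed measure $u_A\prod_A\sigma^{-1}\phi(\varepsilon_i-\kappa a_i)\,dy_A$ under the map $w=\sum_Ac_i\varepsilon_i$. Because $c_i\ge0$ and $y_i>0$, all these measures are supported on one half-line $[-w_0,\infty)$ that does not depend on κ.

We first separate the values of $Q_A$. Fix κ and define $\mu^Q(E)=\sum_{A:Q_A=Q}\mu_{A,\kappa}(E+\kappa\rho_A)$. The Laplace transforms $\hat\mu^Q(\lambda)$ grow at most exponentially, and $\sum_Qe^{-\lambda^2Q/2}\hat\mu^Q(\lambda)=0$. If $Q$ were the smallest value with $\mu^Q\ne0$, then $\hat\mu^Q$ would decay faster than every exponential, contrary to Lemma S.1. Hence every $\mu^Q$ vanishes, for every κ.

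Next fix $Q$, and let $\mu^\rho_\kappa$ be the sum of $\mu_{A,\kappa}$ over the sets with $Q_A=Q$ and $\rho_A=\rho$. Suppose that ρ is the largest value for which $\mu^\rho_\kappa\neq0$ for some κ. For a bounded Borel set $E$,
$$
\mu_\kappa^\rho(E)=-\sum_{\tilde\rho<\rho}\mu_\kappa^{\tilde\rho}\{E-\kappa(\rho-\tilde\rho)\}.
$$
The right side is zero for large κ, by the support bound. The left side is an entire function of κ, so it vanishes identically. This is a contradiction. Thus every $\mu_\kappa^\rho$ is zero, and taking total masses at $\kappa=0$ gives (S.1). ∎

**Proof of Corollary 1.** Sufficiency follows by factorization. Suppose that $u$ is bounded and has null mean zero. By Theorem 1,
$$
\sum_A\prod_{i\in A}\tilde p_i\prod_{i\notin A}(1-\tilde p_i)\,E_\theta(u\mid D=A)=0\qquad\text{for all }\tilde p\in(0,1)^n .
$$
Hence $E_\theta(u\mid D=A)=0$ for each $A$. Given $D=A$, the density of $e_A$ is proportional to $\exp\{(b'Z_A'e_A-\|e_A\|^2/2)/\sigma^2\}$ on a fixed orthant. The natural parameter fills an open set, so uniqueness of Laplace transforms gives $E(u\mid\mathcal G)=0$. This proves (i).

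For (ii), write $\beta=\bar\beta+Nb+\vartheta C'$ with $\vartheta>0$. Given $\mathcal G$, the likelihood ratio against the null is proportional to $\exp\{\vartheta\sum_i(Cx_i)y_i/\sigma^2\}$. The Neyman–Pearson lemma, applied conditionally, proves the claim.

For (iii), choose ω with $e^{\omega_i}p_i(\theta_0)=p_i(\theta_1)$. The right side of the inequality is then $\mathrm{KL}(P_{\theta_1}\|P_{\theta_0,\omega})$, and $E_{\theta_0,\omega}\varphi=\alpha$. Apply the data processing inequality. ∎

**Proof of Theorem 2.** Take $\tau=\dot\ell'v+\omega\zeta\in\mathcal T$. Since $\omega\in L^2(F)$, we have $\max_{i\le n}|\omega(x_i)|=o_p(\sqrt n)$. Put $\omega_{n,i}=\omega(x_i)/\sqrt n$ if this maximum is at most $\epsilon_0\sqrt n$, and put $\omega_n=0$ otherwise. For a small constant $\epsilon_0$ and large $n$, the law $P_{\theta^*+v/\sqrt n,\,\omega_n}$ is defined. By Theorem 1, $\varphi_n$ has rejection probability α under it.

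Near $(\theta^*,0)$, the first three derivatives of the hurdle log-density are bounded by a multiple of $1+y^2$. Taylor expansion and the law of large numbers give the log-likelihood ratio
$$
n^{-1/2}\sum_i\tau(x_i,y_i)-\tfrac12E\tau^2+o_p(1).
$$
The cubic remainder is bounded by a multiple of $n^{-3/2}\sum_i(1+|\omega(x_i)|)^3(1+y_i^2)=o_p(1)$.

Every subsequence has a further subsequence along which $(\varphi_n,S_n,U_n)$ converges in law under $\theta^*$ to some $(\varphi,S,U)$. Apply Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) with $\tau=a'(s-s^\circ)$. It gives $E\{(\varphi-\alpha)e^{a'U}\}=0$ for all $a\in\mathbb R^r$, so
$$
E(\varphi\mid U)=\alpha.
$$
The same lemma shows that the power at $\theta_n(h)$ converges to $E[\varphi\exp\{h'(S+U)-\|h\|^2/2\}]$.

By the Neyman–Pearson lemma given $U$, this is largest for the test that rejects when $h'S$ is large. This proves (i). The $\mu_\nu$-average of the exponential is a strictly increasing function of $\|S+U\|$. The conditional Neyman–Pearson lemma and bounded convergence therefore give the first inequality in (ii).

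Among tests with unconditional size α, the chi-square test is the almost surely unique maximizer of average power. This gives the second inequality. If $R\ne I_r$, then $U$ is unbounded, and the conditional size of the chi-square test tends to 1 as $\|U\|\to\infty$. It then differs from the conditional test with positive probability, so the inequality is strict. ∎

**Proof of Proposition 1.** We first build a countable family of scalar kernels. Give $[0,\infty)^m$ the $m$-fold product of Lebesgue measure plus a unit mass at 0. The unit ball of $L^\infty$ is compact and metrizable in the weak* topology. For a design $\mathbf x$ of size $m$, let $\mathcal U(\mathbf x)$ be the set of elements of this ball with mean zero throughout $\Theta_0$. These sets contain 0. Their graph is closed, because Tobit densities are $L^1$-continuous in $\mathbf x$.

A correspondence from a Euclidean space into a compact metrizable space, with nonempty values and closed graph, has countably many Borel selections that are dense in each value (the Castaing representation; Aliprantis and Border, 2006, Chapter 18). Upper limits of dyadic averages give jointly Borel versions of these selections. Multiply them by indicators of rational boxes in $\mathbf x$, and let $m$ vary. This yields a countable family $\mathcal D$ of kernels.

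Let $\mathcal H=\{\tau\in L^2:E(\tau\mid x)=0\}$. For a kernel $K$, put $\bar K(x,y)=\sum_{i\le m}E\{K\mid(x_i,y_i)=(x,y)\}\in\mathcal H$, so that
$$
E(\bar K\tau)=E\Big\{K\sum_{i\le m}\tau(x_i,y_i)\Big\}.
$$
Differentiating the identity of Theorem 1 in $(\theta,\omega)$ shows that $\bar K\perp\mathcal T$. Conversely, suppose that $\tau\in\mathcal H$ is orthogonal to $\bar K$ for all $K\in\mathcal D$. Then, for almost every $\mathbf x$, the sum $\sum_i\tau(x_i,y_i)$ is conditionally orthogonal to all of $\mathcal U(\mathbf x)$. Lemma S.4 gives $\tau\in\mathcal T$.

The functions $\bar K$ therefore span a dense subspace of $\mathcal H\ominus\mathcal T$. So $s^\circ$ is an $L^2$ limit of projections $\bar K$ of vectors $K$ whose entries are rational combinations of members of $\mathcal D$. Let $K^{[j]}$ be the average of such a $K$ over all ordered tuples of distinct indices from $j$ observations. Hoeffding's decomposition gives
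$$
E\Big\|\sqrt j\,K^{[j]}-j^{-1/2}\sum_{i\le j}\bar K(x_i,y_i)\Big\|^2\to0\qquad(j\to\infty).
$$
The kernels $\sqrt j\,K^{[j]}$ form the required countable list. ∎

**Proof of Theorem 3.** We write $\tilde O$ for bounds that hold up to fixed powers of $\log n$.

*Step 1: (5.1) is a test.* For every $u$ we have $E\psi_0(\mathcal Z_1,u)=\alpha$, and hence $E\psi(\mathcal Z_1,u)=\alpha$. Integrating the Ornstein–Uhlenbeck semigroup gives
$$
w'g(w,u)-\operatorname{div}_wg(w,u)=\psi(w,u)-\alpha .
$$
The derivatives of ψ up to order three are $O(\epsilon^{-3})$. Therefore $g$ and its first two derivatives are $\tilde O(1)$. So are $\xi_l$ and $\eta_l$, uniformly over all data. Taylor expansion of $g$ about $(W,\hat U)$ gives
$$
n_1^{-1/2}\sum_l\xi_l'g(W_{-l},\hat U_{-l})=\psi(W,\hat U)-\alpha+\tilde O(\|\Delta\|+n^{-1/2}).
$$
Since $\|\Delta-\Delta_{-l}\|=\tilde O(n^{-1})$, replacing $\Delta_{-l}$ by Δ changes (5.1) by $\tilde O(n^{-1/4})$. Also, $\Xi(n^{1/4}\|\Delta\|)=0$ unless $\|\Delta\|\le2n^{-1/4}$. Hence, uniformly over all data that pass step 2 of the algorithm,
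$$
\varphi_n=\alpha+(1-\epsilon)\,\Xi(n^{1/4}\|\Delta\|)\{\psi(W,\hat U)-\alpha\}+\tilde O(n^{-1/4}).\tag{S.2}
$$
The main term lies in $[\epsilon\alpha,\ 1-\epsilon(1-\alpha)]$. Thus $\varphi_n\in[0,1]$ once $n$ exceeds a constant depending only on $(r,\alpha)$.

*Step 2: exactness.* Condition on the design and the pilot sample. Under every null parameter, $\xi_l$ has mean zero and is independent of $(W_{-l},\hat U_{-l},\Delta_{-l})$. Each summand in (5.1) therefore has mean zero.

*Step 3: the pilot estimates.* Work under $\theta^*$. The log-likelihood is smooth and concave with nonsingular information, so $\hat\theta-\theta^*$ and $\hat\Sigma-\Sigma$ are $O_p(n^{-3/8})$. It follows that $\|\hat s-s\|\le O_p(n^{-3/8})(1+y^2)$. For a new observation,
$$
E(\hat s\mid\text{pilot})=-\hat\Psi^{-1/2}C^*\hat\Sigma^{-1}\Sigma(\hat\theta-\theta^*)+O_p(n^{-3/4})=O_p(n^{-3/4}),\tag{S.3}
$$
because $C^*(\hat\theta-\theta^*)=0$.

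Let $G_j=E(K_jK_j')$ and $H_j=E\{(m_j^{-1/2}\sum s)K_j'\}$. Chebyshev's inequality and a union bound show that $\hat G_j-G_j$ and $\hat H_j-H_j$ are $\tilde O_p(n^{-3/8})$, uniformly over the eligible $j$. Kernel projections are orthogonal to $\mathcal T$, so $s$ may be replaced by $s^\circ$ in $H_j$. Thus $\mathcal E_j=\mathrm{tr}(G_j-2H_j+R)$. By Proposition 1, the selected kernel has $\mathcal E_j=o_p(1)$. Consequently $\hat G$ and $\hat H$ converge to $R$ in probability, and step 2 is passed with probability tending to one.

*Step 4: the limit.* Since $\max_iy_i^2=O_p(\log n)$, the truncation of $\hat s$ is inactive with probability tending to one, and we may ignore it. Given the pilot, the blocks are independent and identically distributed, and $mn_1/n\to1$. Conditional means and variances, together with (S.3), give
$$
\hat QW=S_n+o_p(1),\qquad \hat QW+\hat U=V_n+o_p(1).
$$
The conditional mean of Δ is $\tilde O_p(n^{-3/8})$, by the definitions of $\xi_l$ and $\hat Q$. Its conditional standard deviation is $\tilde O_p(n^{-1/2})$. So the factor Ξ in (S.2) equals 1 with probability tending to one.

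The function $\mathrm{cv}_\Gamma$ is continuous when its first argument is positive definite, and $\hat Q\hat Q'\to R$. The event $\Gamma(S+U)=\mathrm{cv}_\Gamma(R,U)$ has probability zero. Since $\epsilon\to0$, (S.2) gives the stated equivalence under $\theta^*$. Contiguity extends it to $\theta^*+v/\sqrt n$.

Finally, with $h=\Psi^{-1/2}C^*v$, the function $\dot\ell'v-h's$ is a score of the null model. It is orthogonal to both $s$ and $s^\circ$. Hence $(S_n,U_n)$ has limit law $P_h$, and the power converges to $\mathcal P_\Gamma(h)$. ∎

**Proof of Corollary 2.** If $R=I_r$, then $U_n=0$, and for $\Gamma(v)=\|v\|^2$ we have $\mathrm{cv}_\Gamma(I_r,0)=\chi^2_\alpha(r)$. The first claim now follows from Theorems 2 and 3.

(i) The $z_i$ are almost surely dense in the support of $z$. The nested compact sets $\mathcal K_n\cap\{\|c\|=1\}$ therefore have empty intersection, so eventually $\mathcal K_n=\{0\}$. Then $M_n(\{i\})=M_n(\emptyset)$, which forces $\omega(x_i)=0$. Since $s$ is orthogonal to the null scores, $R=I_r$.

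(ii) Here $\Pi_n=I_q$. If $M_n(A)=M_n(B)$ and $i\in A\setminus B$, then $z_i$ is determined up to sign by the other predictors. This has probability zero, so $\Omega=L^2(F)$.

If $R$ had an eigenvalue 1, some nonzero score $\dot\ell'v$ would be orthogonal to $\mathcal T$. Orthogonality to all $\omega\zeta$ gives $E(d\,\dot\ell'v\mid x)=\phi(x'\delta^*)x'v_\delta=0$, so $v_\delta=0$. Orthogonality to the score in the null direction $((Nc)',0)'$ then gives $v_\gamma E(y\,z'c)=0$. Hence $v=0$, a contradiction.

(iii) Again $\Pi_n=I_q$, so quadratic forms belong to Ω. Conversely, each value of $z$ with positive probability recurs infinitely often. Any $\omega\in\Omega$ is therefore a function of $z$ that respects all integer relations among the matrices $zz'$. Real relations among rational matrices are spanned by integer relations. So ω extends to a linear function of $zz'$. ∎

### S.2 Supporting lemmas

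The first lemma is classical, and its proof uses Phragmén's inversion formula.

**Lemma S.1.** *Let μ be a finite signed measure with support bounded below. If $\hat\mu(\lambda)=\int e^{-\lambda w}\mu(dw)$ is $O(e^{-a\lambda})$ as $\lambda\to\infty$ for every $a$, then $\mu=0$.*

*Proof.* If $v$ is not an atom of $|\mu|$, then
$$
\mu(-\infty,v)=\lim_{\lambda\to\infty}\int\{1-\exp(-e^{\lambda(v-w)})\}\,\mu(dw)=\lim_{\lambda\to\infty}\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{j\lambda v}\hat\mu(j\lambda).
$$
Taking $a=v+1$ shows that the limit is zero. ∎

**Lemma S.2.** *Under (A1), there is a nonrandom subspace $L\subseteq\mathbb R^q$ for which the following hold almost surely.*

*(a) $\mathcal K_n^\perp\subseteq L$ for all $n$, with equality for large $n$.*

*(b) For any finite set of indices with $z_i\notin L$, some $c$ has $z_i'c>0$ throughout that set.*

*(c) Finitely many of the $z_i$ lying in $L$ generate $L$ as a convex cone.*

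*Proof.* The subspaces $\mathcal K_n^\perp$ increase, so they stabilize. Their limit $L$ is nonrandom by the Hewitt–Savage law. Take $n$ large and $c$ in the relative interior of $\mathcal K_n$. Then $z_i'c>0$ for each $i\le n$ with $z_i\notin L$, which gives (b). By Farkas' lemma, every element of $L$ is a nonnegative combination of $z_1,\dots,z_n$. Taking inner products with $c$ shows that only vectors in $L$ receive positive weight, which gives (c). ∎

Let Π be the projection onto $L^\perp$, and put $M(A)=Z_A'Z_A\Pi$. By (a), a function $\omega\in L^2(F)$ belongs to Ω if and only if, almost surely,
$$
M(A)=M(B)\ \Longrightarrow\ \omega(A)=\omega(B)\qquad\text{for all finite }A,B,\tag{S.4}
$$
where $\omega_i=\omega(x_i)$. The next lemma shows that censoring can be undone in the directions of $L$.

**Lemma S.3.** *Suppose that (A1) holds and that $P(z\in L)>0$. For almost every sequence of predictors, the following is true. Given $v\in L$ and finitely many indices to avoid, there are a finite set $J$ of other indices and a randomized rule based on $y_J$ that either fails or returns a number. The rule fails unless $J\subseteq D$. Under every null parameter it succeeds with positive probability, and given success its output is $N(v'b,\sigma^2)$.*

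*Proof.* By Lemma S.2(c), we can fix at least $\dim L+2$ points, repetitions allowed, that lie in the support of $z$ given $z\in L$ and generate $L$ as a cone. Some strictly positive combination of them is zero. Almost surely, infinitely many disjoint sets $J$ have predictors in $L$ close to this tuple. Thus there are constants $c_0,C_0>0$, common to all these sets, with two properties:

- Some unit vector λ has $Z_J'\lambda=0$ and $\min_i\lambda_i\ge c_0$.
- The projection $e_\parallel$ of any vector $e$ on the columns of $Z_J$ satisfies $\|e_\parallel\|\le C_0\|Z_J'e\|$.

Put $\epsilon_1=c_0/(16C_0)$ and $e_\perp=e-e_\parallel$. Map Lebesgue measure on the orthant $\{e:e_i>-o_i,\ i\in J\}$ to $L\times\mathbb R$ by $(a,\varsigma)=(Z_J'e,\|e\|^2)$, and let $m(a,\varsigma)$ be the density of the image. By polar coordinates, $m$ is a constant times $\|e_\perp\|^{|J|-\dim L-2}$ times the fraction of directions of $e_\perp$ for which $e$ lies in the orthant.

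If $\|a\|\le2\epsilon_1\sqrt\varsigma$ and $e_\perp/\|e_\perp\|$ is within $c_0/2$ of λ, then $\min_ie_i\ge c_0\sqrt\varsigma/8$. Hence, for some $\varsigma_0\ge\epsilon_1^{-2}$ and $c_1>0$,
$$
m(a,\varsigma)\ge c_1\qquad\text{whenever }\varsigma\ge\varsigma_0\text{ and }\|a\|\le2\epsilon_1\sqrt\varsigma.\tag{S.5}
$$

Suppose first that $\|v\|\le\epsilon_1$. If $J\subseteq D$, compute $(a,\varsigma)$ from $e_J$ and return $w$ with subprobability density
$$
\frac{c_1}{2m(a,\varsigma)}\,1\{\|a-wv\|\le1,\ \ 0\le\varsigma-w^2-\varsigma_0\le1\}.
$$
Otherwise the rule fails. The indicator forces the conditions in (S.5), and its integral over $w$ is at most 2. The total mass is therefore at most 1.

On $\{J\subseteq D\}$, the null density of $(a,\varsigma)$ is proportional to $m(a,\varsigma)\exp\{(b'a-\varsigma/2)/\sigma^2\}$. Integrating out $(a,\varsigma)$ leaves a positive multiple of $\exp\{(w\,v'b-w^2/2)/\sigma^2\}$, as required.

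For general $v$, choose $j$ with $\|v\|/\sqrt j\le\epsilon_1$. Apply the rule for $v/\sqrt j$ to $j$ disjoint sets. If all succeed, return the sum of the outputs divided by $\sqrt j$. ∎

**Lemma S.4.** *Suppose that (A1) holds, and let $\tau\in L^2$ satisfy $E(\tau\mid x)=0$. Suppose that, for every $m$ and almost every design of size $m$,*
$$
E\Big\{u\sum_{i\le m}\tau(x_i,y_i)\,\Big|\,x_1,\dots,x_m\Big\}=0\tag{S.6}
$$
*for all bounded $u$ that have mean zero throughout $\Theta_0$ on that design. Then $\tau\in\mathcal T$.*

*Proof.* All expectations in this proof are conditional on the design.

*Step 1: τ is a null score plus $\omega(x)\zeta$.* We use integration by parts, in the spirit of the moment identities of Amemiya (1973). For $w\in C_c^\infty(0,\infty)$ with derivative $\dot w$, put
$$
a=(\dot w(y),\,-e\,w(y),\,z'w(y))',\qquad \nu_\theta=(\sigma^2,1,b')' .
$$
Under the null, $(\nu_\theta'a)f=\sigma^2\,d(wf)/dy$, so $\nu_\theta'E_\theta a=0$. Form such vectors $a_1,\dots,a_{q+2}$ from distinct observations. The bounded statistic $u=\det(a_1,\dots,a_{q+2})$ has null mean $\det(E_\theta a_1,\dots,E_\theta a_{q+2})=0$.

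Write $\nu=\nu_{\theta^*}$, $\bar a_i=Ea_i$, and $\tilde a_i=E\{a_i\tau(x_i,y_i)\}$. By Fubini's theorem, we can fix $x_1,\dots,x_{q+1}$ so that $z_1,\dots,z_q$ are linearly independent and (S.6) holds for almost every $x_{q+2}$. Choose nonzero $w_i\ge0$ for $i\le q$, and choose $w_{q+1}$ with $Ew_{q+1}=0\ne E(e_{q+1}w_{q+1})$. Then $\bar a_1,\dots,\bar a_{q+1}$ is a basis of $\nu^\perp$, and we can write $\bar a_{q+2}=\sum_{i\le q+1}c_i\bar a_i$.

By (S.6), the determinant with columns $\bar a_i+\lambda\tilde a_i$ has zero derivative at $\lambda=0$. A column operation turns this into
$$
\nu'\tilde a_{q+2}=\sum_{i\le q+1}c_i\,\nu'\tilde a_i .
$$
The right side is a fixed linear function of $\bar a_{q+2}\in\nu^\perp$, and hence of its last $q+1$ coordinates. So there are $\kappa_0\in\mathbb R$ and $\kappa\in\mathbb R^q$ such that, for almost every $x$ and all $w$,
$$
\int_0^\infty\tau(x,y)\,\frac{d(wf)}{dy}\,dy=-\int_0^\infty(2\kappa_0e+\kappa'z)\,wf\,dy .
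$$
The product $wf$ ranges over $C_c^\infty(0,\infty)$. Therefore, on $\{y>0\}$, τ equals $\kappa_0e^2+\kappa'z\,e$ plus a function of $x$.

On $\{y>0\}$, the null scores for the parameters $b/\sigma^2$ and $-1/(2\sigma^2)$ equal $ze$ and $e^2$, up to functions of $x$. After subtracting a null score, τ is thus a function $\omega(x)\in L^2(F)$ on $\{y>0\}$. Its conditional mean is zero, so it equals $\omega(x)\zeta$. Null scores satisfy (S.6), so $\omega\zeta$ does too. It remains to verify (S.4).

*Step 2: a comparison principle.* Fix an infinite sequence of predictors for which (S.6) holds on every finite subset and the preceding lemmas apply. Almost every sequence qualifies. Say that a bounded statistic is *carried by* $A$ if it depends only on $y_A$ and vanishes unless $A\subseteq D$. Such a statistic satisfies $E(u\sum_i\omega_i\zeta_i)=\omega(A)Eu$, where the sum is over any finite set containing $A$. By (S.6),

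> (∗) If $u_1$ and $u_2$ are carried by $A_1$ and $A_2$, and $E_\theta u_1=E_\theta u_2>0$ on $\Theta_0$, then $\omega(A_1)=\omega(A_2)$.

*Step 3: the case $P(z\in L)>0$.* Let $z_i\in L$, and apply Lemma S.3 with $v=z_i$ and $i\notin J$. The statistics
$$
d_i\,P(\text{success}\mid y_J)\qquad\text{and}\qquad P(\text{success},\ o_i+\text{output}>0\mid y_J)
$$
have equal null means. By (∗), $\omega_i=0$.

Now suppose that $M(A)=M(B)$. We may remove common indices and those with $z_i\in L$. The symmetric matrix $Z_A'Z_A-Z_B'Z_B$ annihilates $L^\perp$, so its range lies in $L$. Using its spectral decomposition, append rows from $L$, including zero rows if needed, to $Z_A$ and $Z_B$. This gives matrices $Z_1,Z_2$ of equal size with $Z_1'Z_1=Z_2'Z_2$.

Use Lemma S.3 on disjoint sets of fresh indices, with union $J$, to simulate a response for every appended row. Append the outputs to the uncensored versions of $e_A$ and $e_B$. Given that all simulations succeed, the resulting vectors are $N(Z_1b,\sigma^2I)$ and $N(Z_2b,\sigma^2I)$.

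Choose $c$ with $z_i'c>0$ on $A\cup B$. Since $\|Z_1(b-\lambda c)\|=\|Z_2(b-\lambda c)\|$, the two vectors have equal probabilities of falling in the unit balls centered at $\lambda Z_1c$ and $\lambda Z_2c$, respectively. For large λ, these events force $A\subseteq D$ and $B\subseteq D$, so they are observable. Intersect each event with success, and take its probability given the data. The resulting statistics are carried by $A\cup J$ and $B\cup J$. By (∗), $\omega(A)=\omega(B)$.

*Step 4: the case $P(z\in L)=0$.* By Lemma S.2(c), $L=\{0\}$. Let $A$ and $B$ be disjoint with $Z_A'Z_A=Z_B'Z_B$. If $|A|=|B|$, the argument with unit balls applies without any simulation. In particular, $z_i=z_j$ implies $\omega_i=\omega_j$.

In general, each $z_i$ with $i\in A\cup B$ is determined up to sign by the others. Almost surely it is then an atom, and it recurs infinitely often. Doubling both sets doubles $\omega(A)$ and $\omega(B)$. We may therefore assume that $|A|=|B|+2j$ with $j\ge1$.

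Choose an orthogonal matrix $O$ with $OZ_A=(Z_B',0)'$, choose $c$ as in Lemma S.2(b), and take λ large. Let $E_B$ be the event $\|e_B-\lambda Z_Bc\|\le1$. Let $E_A$ be the event that the first $|B|$ coordinates of $Oe_A$ satisfy the same inequality and that each of the remaining $j$ pairs lies in the unit disc. These events force $B\subseteq D$ and $A\subseteq D$, and
$$
P_\theta(E_A)=\varrho^jP_\theta(E_B),\qquad \varrho=1-\exp\{-1/(2\sigma^2)\}.
$$

To remove the factor $\varrho^j$, take a fresh set $J$ of $q+2$ indices and a plane orthogonal to the columns of $Z_J$. Let $Y$ be the squared length of the projection of $e_J$ on this plane. Let $E_J$ be the event that the complementary projection is within distance 1 of $\lambda Z_J\tilde c$, where $Z_J\tilde c$ has positive entries. For large λ, the statistics
$$
u_J=1_{E_J}1\{Y\le1\},\qquad \tilde u_J=1_{E_J}\big(1\{Y\le1\}-1\{1<Y\le2\}\big)
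$$
are carried by $J$. Before censoring, $Y$ is exponential with mean $2\sigma^2$ and is independent of $E_J$. Hence $E_\theta\tilde u_J=\varrho\,E_\theta u_J$.

Take $j$ disjoint sets of this kind. Then $1_{E_A}\prod_Ju_J$ and $1_{E_B}\prod_J\tilde u_J$ have the same positive null mean. By (∗), $\omega(A)=\omega(B)$. This proves (S.4), so $\omega\in\Omega$ and $\tau\in\mathcal T$. ∎
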